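# Coarse and Fine Extrapolation in Nonsmooth Stochastic Direct Search: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palmieri, Rinaldi and Shashaani showed that direct search with random directions and an extrapolating line search reaches an $(r,\varepsilon)$-Goldstein stationary point after $\mathcal O(\varepsilon^{1-n}\max\{r^{-p},\varepsilon^{-p/(p-1)}\})$ tested points. They asked whether the factor $\varepsilon^{1-n}$ can be improved. We show that the answer depends on the resolution of the extrapolation grid. If the grid ratio or the extrapolation cap is fixed, then $\Omega(\varepsilon^{1-n}\varepsilon^{-p/(p-1)})$ tested points are necessary under every stepsize rule, even for a convex function and an exact oracle. On a polynomially fine grid, the same sufficient-decrease test, applied along one Gaussian direction per iteration, needs only
$$\widetilde{\mathcal O}\big(n^3(r^{-1}\varepsilon^{-3}+n\mu\,\varepsilon^{-4})\big)$$
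tested points for every $\mu$-weakly convex Lipschitz function. Under finite-variance noise, the number of raw oracle samples is polynomial as well. The method uses no smoothing, no gradient estimate and no memory of earlier directions.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is Lipschitz, possibly nonsmooth and nonconvex, and known only through random estimates $\tilde f(x)$. Write $\partial f$ for the Clarke subdifferential, $|\cdot|$ for the Euclidean norm and $B_r(x)$ for a closed ball. A point $x$ is *$(r,\varepsilon)$-Goldstein stationary* if the convex hull of $\bigcup_{y\in B_r(x)}\partial f(y)$ contains a vector of norm at most $\varepsilon$. A *tested point* is a point at which an estimate is requested.

Palmieri, Rinaldi and Shashaani [18] introduced a direct search with extrapolation (DSE), based on a sufficient-decrease test of order $p\in(1,2]$. Their bound on the expected number of tested points is
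$$\mathcal O\big(\varepsilon^{1-n}\max\{r^{-p},\varepsilon^{-p/(p-1)}\}\big).\tag{1.1}$$
The factor $\varepsilon^{1-n}$ is the waiting time for a random direction to hit a small spherical cap. They leave open whether it can be reduced, in general or under structural conditions. Their analysis also draws no benefit from extrapolation. We show that sufficiently fine extrapolation is what removes this factor.

### 1.1 Related Work

The theory of line searches along dense directions for nonsmooth functions is mostly asymptotic [7]; see the survey [5]. The finite-time bounds for random polling in [18] and [10] are exponential in $n$. Solving the sufficient-decrease equation exactly along a random line gives the randomised Itoh–Abe method. Riis et al. [19] prove its almost-sure convergence to Clarke stationary points, and [6] gives rates for smooth functions.

Polynomial bounds are available after smoothing. Garmanjani and Vicente [8] apply direct search to smooth approximations. Kornowski and Shamir [15] obtain $\mathcal O(nr^{-1}\varepsilon^{-3})$ evaluations by estimating smoothed gradients. For weakly convex functions, the stochastic subgradient method has rate $\mathcal O(\varepsilon^{-4})$ [2].

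On the negative side, ridges can stall evolution strategies [9], and probabilistic direct search can fail when it polls too few directions [12]. The exponential lower bounds in [4, 14] concern deterministic algorithms and do not apply to DSE.

Our proof borrows three ideas. The link between straight flights across a domain and layer potentials underlies walk-on-boundary methods [20]; a related billiard, with a different law of directions, is studied in [3]. The averaging of local acceptance probabilities follows the analysis of convex-body samplers, in particular [13]. The gradient estimate in Appendix A adapts Hamilton's [11].

### 1.2 Contributions

**Coarse grids.** Theorem 6.2 shows that (1.1) has the exact order in $\varepsilon$ for DSE when $\varepsilon^{1/(p-1)}\le r\le1$. Changing the number of polled directions or the stepsize update cannot improve it.

**Fine grids.** Theorem 5.2 and Corollary 5.3 give polynomial tested-point and sample complexity for weakly convex objectives. This class contains every composition of a convex Lipschitz function with a map whose Jacobian is Lipschitz.

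The test compares each trial point with the base point. A fine search therefore runs past the minimizer on the line, to the far end of the sufficient-decrease interval, and crosses a kink instead of settling on it. On average, such steps act like reflected Brownian motion in the shrinking sublevel sets of $f$.

Noise is the main obstacle. A noisy search cannot resolve short steps, and near a sharp corner almost all admissible steps are short. We construct a merit function that is large near such corners, decreases in expectation away from them, and has a polynomial modulus of continuity. Errors of inverse-polynomial size are then harmless.

Our upper bound does not improve on the oracle complexity of smoothing [15]. It concerns what a sufficient-decrease search achieves on $f$ itself.

### 1.3 Paper Structure

Section 2 describes the algorithm, and Section 3 collects the assumptions. Section 4 constructs the merit function. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes. Appendix A proves two lemmas on reflected Brownian motion.

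## 2 Algorithm: Direct Search with an Extrapolation Grid

Fix $p\in(1,2]$, $\theta>0$, $\gamma\in(0,1)$, a cap $\bar\imath\in\mathbb N_0$, and a rotation-invariant law on $\mathbb R^n\setminus\{0\}$.

**Algorithm 1.** Given $X_0$, repeat for $k=0,1,\dots$

1. Choose an initial step $\delta>0$, which may depend on the past. Set $\delta_i=\gamma^{-i}\delta$ for $0\le i\le\bar\imath$.
2. Draw a direction $d_k$ independently of the past, and observe $\tilde f(X_k)$. Level $i$ *passes* if
$$\tilde f(X_k+\delta_id_k)\le\tilde f(X_k)-\theta\delta_i^p.$$
3. If level $0$ fails, set $\hat\alpha_k=0$. Otherwise find a passing level $h$ such that $h=\bar\imath$ or level $h+1$ fails, and set $\hat\alpha_k=\delta_h$.
4. Set $X_{k+1}=X_k+\hat\alpha_kd_k$.

Testing the levels in order until one fails is the stochastic line search of [18]. Alternatively, one can test level $\bar\imath$ and then bisect on the index, at a cost of $\mathcal O(\log(\bar\imath+2))$ tested points. Our iteration bounds hold for both.

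With exact values, DSE is an instance of Algorithm 1 with unit directions, if each polled direction is counted as one iteration.

The *fine version* takes $p=2$, standard Gaussian directions, and the same $\delta$ at every iteration. Its largest step is $\bar\alpha=\delta_{\bar\imath}$, and an iteration is *capped* if $\hat\alpha_k=\bar\alpha$. It starts from $X_0=x_0+\bar\alpha Z$. Throughout, $Z$ denotes a standard Gaussian vector.

## 3 Assumptions and Preliminaries

Sections 3–5 concern the fine version. Fix $r>0$ and $0<\varepsilon\le L$.

**Assumption 3.1 (Objective).** The function $f$ is $L$-Lipschitz and $\mu$-weakly convex, meaning that $f+\frac\mu2|\cdot|^2$ is convex. Also, $f(x_0)-\inf f\le\Delta$.

**Assumption 3.2 (Parameters).** For large absolute constants $C_0,C_1$, put
$$\kappa=L/\varepsilon,\qquad\Lambda=C_0\log\big(2n\kappa(1+\theta\Delta/\varepsilon^2)\big),\qquad M=\sqrt n\,\Lambda .$$
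We require $\theta\ge\max\{\varepsilon/r,\mu M^2\}$ and take
$$\bar\alpha=\frac{\varepsilon}{20M\theta},\qquad\delta=\frac\varepsilon\theta e^{-C_1\Lambda},\qquad\bar\imath=\lceil e^{2C_1\Lambda}\rceil,\qquad\gamma=(\delta/\bar\alpha)^{1/\bar\imath}.$$

**Assumption 3.3 (Estimates).** Conditionally on everything that precedes it, each estimate has error greater than $\theta\delta^2/5$ with probability at most $e^{-3C_1\Lambda}$.

Note that $e^\Lambda$ is polynomial in $n$, $\kappa$ and $\theta\Delta/\varepsilon^2$. The letters $C,c$ denote positive absolute constants independent of $C_0$ and $C_1$. We choose $C_1$ large first, and then $C_0$.

**Normalization.** Measure lengths in units of $\varepsilon/\theta$ and function values in units of $\varepsilon^2/\theta$. Then
$$\varepsilon=\theta=1,\qquad L=\kappa,\qquad r\ge1,\qquad\mu\le M^{-2}\le\tfrac1{100}.$$
Since $1-\gamma\le\delta$, consecutive grid points are at most $\delta$ apart. Put
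$$w=\bar\alpha^2=\frac1{400M^2},\qquad\xi=e^{-M^2/4}.$$
Gaussian concentration gives $\mathbb P(|Z|\ge M-1)\le\xi$. For large $C_0$, the number $\xi$ is smaller than each fixed power of $e^{-\Lambda}$ used below.

For $x,d\in\mathbb R^n$, let
$$\varphi(u)=f(x+ud)-f(x)+u^2,$$
and let $\alpha=\alpha_f(x,d)\ge0$ be the largest zero of $\varphi$. Suppose that $|d|\le M$. Then $\varphi(u)-u^2/2$ is convex and vanishes at $0$, so $\varphi(u)/u-u/2$ is nondecreasing on $(0,\infty)$. Hence, for $u>0$,
$$\varphi(u)\text{ has the sign of }u-\alpha,\qquad|\varphi(u)|\ge\tfrac12u|u-\alpha|.\tag{3.1}$$
The same holds for any other $\mu$-weakly convex Lipschitz function.

Call an iteration *regular* if $|d_k|\le M$ and all its estimates have error at most $\delta^2/5$.

**Lemma 3.1 (Accuracy of the line search).** In a regular iteration, with $\alpha=\alpha_f(X_k,d_k)$:

1. $f(X_k)-f(X_{k+1})\ge\hat\alpha_k^2/2$.
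2. If $\alpha=0$, then $\hat\alpha_k=0$.
3. If the iteration is not capped, then $|\hat\alpha_k-\alpha|\le2\delta$ and $f(X_k)-f(X_{k+1})\le2w$.

**Proof.** Each test has error at most $2\delta^2/5$, which gives the first claim. By (3.1), every grid point at distance at least $\delta$ from $\alpha$ is tested correctly. This gives the second claim and $\hat\alpha_k\le\alpha+\delta$.

In an uncapped iteration, some grid point not exceeding $\hat\alpha_k+\delta$ fails, so $\alpha\le\hat\alpha_k+2\delta$. The decrease is then at most $\alpha^2+2\delta M\kappa\le2w$. ∎

Let $\alpha_0=e^{-7\Lambda}$. If $\nabla f(x)$ exists and has norm at least $1$, define
$$\pi(x)=\mathbb P\big(\varphi(\alpha_0)>0\ \big|\ \langle\nabla f(x),d\rangle<0\big),$$
where $d$ is standard Gaussian. Otherwise set $\pi(x)=0$.

**Lemma 3.2 (Leaving a Gaussian point).** If $X=x+\bar\alpha Z$, then $\mathbb E\,\pi(X)\le4e^{-3\Lambda}$.

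**Proof.** The function $f$ is almost surely differentiable at $X$. With $\varphi$ based at $X$, weak convexity gives
$$Q:=\varphi(\alpha_0)-\alpha_0\langle\nabla f(X),d\rangle+\tfrac\mu2\alpha_0^2|d|^2\ge0.$$
Since $X+\alpha_0d$ has the law of $x+\sqrt{w+\alpha_0^2}\,Z$,
$$\mathbb EQ\le\kappa\sqrt n\Big(\sqrt{w+\alpha_0^2}-\sqrt w\Big)+2\alpha_0^2\le e^\Lambda\alpha_0^2.$$
If $\langle\nabla f(X),d\rangle<0$ and $\varphi(\alpha_0)>0$, then $|\langle\nabla f(X),d\rangle|\le e^{-3\Lambda}$ or $Q>\alpha_0e^{-3\Lambda}$. Intersected with $\{|\nabla f(X)|\ge1\}$, each of these events has probability at most $e^{-3\Lambda}$. The conditioning costs a factor $2$. ∎

## 4 Merit-Function Drift

Fix $b\in[e^{-15\Lambda},2w]$ and put $T=5b\le1/(40M^2)$. Let $F$ be a smooth, $\kappa$-Lipschitz, $\mu$-weakly convex function with
$$F(0)\le-1,\qquad\{F\le0\}\subset B_4(0).\tag{4.1}$$
In Section 5, $F$ will be a local copy of $f$. No estimate below depends on an upper bound for $\nabla^2F$.

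Set $\Omega_t=\{F\le-t\}$. For $0\le t\le6b$ we have
$$\langle\nabla F(y),y\rangle\ge\tfrac12\quad\text{if }F(y)=-t,\tag{4.2}$$
$$(1-\sigma)y+\sigma y'\in\Omega_{t+\sigma/2}\quad\text{if }y\in\Omega_t,\ \ |y'|\le\tfrac1{4\kappa},\ \ 0\le\sigma\le1.\tag{4.3}$$
Indeed, weak convexity bounds the inner product in (4.2) below by $1-t-8\mu$. It bounds the value of $F$ in (4.3) above by $-(1-\sigma)t-\frac34\sigma+13\mu\sigma$.

By (4.2), the sets $\Omega_t$ form a smooth bounded time-dependent domain. We use two standard facts about such domains.

* Consider the forward or backward heat equation with boundary condition $\langle\nabla F,\nabla v\rangle+\beta v=0$, where $\beta$ is constant. Suppose that the source is smooth and vanishes near the starting time, and that the starting datum is smooth with compact support in the interior. Then there is a solution that is smooth up to the boundary. This is [16, Ch. IV, §5], after mapping the domain to a cylinder.
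* Given a Brownian motion $W$ and a starting point, the equation
$$dY_t=dW_t-\nabla F(Y_t)\,dA_t,\qquad Y_t\in\Omega_t,$$
has a pathwise unique solution in which $A$ is continuous, nondecreasing, initially zero, and grows only when $Y_t\in\partial\Omega_t$ [1].

The next two lemmas are proved in Appendix A.

**Lemma 4.1 (Stability).** Let $Y$ start from $y\in\Omega_t$ at time $t$, and let $t\le t'\le T$.

1. $\mathbb P(A_T>18)\le\xi$ and $\mathbb Ee^{\mu A_T}\le2$.
2. If $Y'$ starts from $y'\in\Omega_t$ at time $t$ with the same $W$, then $\mathbb E|Y_{t'}-Y'_{t'}|\le2|y-y'|$.
3. If $y'\in\Omega_{t'}$, then $\mathbb E|Y_{t'}-y'|\le\sqrt{2|y-y'|^2+2n(t'-t)}$.

Define
$$q_\tau(y,t)=\mathbb P\big(y+\sqrt\tau Z\in\Omega_{t+\tau}\big),\qquad s=\frac b{(200\kappa M^2)^2},\qquad q=q_s.$$
When $F(y)=-t$, the number $q(y,t)$ is the probability that a step $\sqrt s$ passes the exact test. It can be exponentially small at a corner, but the reflected motion is rarely at such points.

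**Lemma 4.2 (Corners are rare).** Let $Y$ start at a time $t_0\in[0,b/4]$ from a smooth density with compact support in the interior of $\Omega_{t_0}$. For $b/2\le t\le T$ and $\lambda>0$,
$$\mathbb P\big(q(Y_t,t)\le\lambda\big)\le C\lambda+\xi.$$

Put $\eta=e^{-4\Lambda}$ and $\tau_0=s/\Lambda^2$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[b,4b]$ and has compact support in $(b/2,5b)$. With an absolute constant $C_2$ fixed in Lemma 4.4, let
$$g(y,t)=\frac{C_2\,\chi(t)}{\tau_0\,(q(y,t)+\eta)}.$$
Let $\psi$ solve $\partial_t\psi+\frac12\nabla\!\cdot\!\nabla\psi=-g$, with zero normal derivative and $\psi(\cdot,T)=0$. Itô's formula gives
$$\psi(y,t)=\mathbb E_{y,t}\int_t^Tg(Y_{t'},t')\,dt'.\tag{4.4}$$
The *merit function* is
$$\Phi(y,t)=\psi(y,t)+\exp\big(\Lambda(|y|^2-1)-33M^2t\big).$$
Since $n\Lambda+32\Lambda^2\le33M^2$, and by (4.2), it satisfies
$$\partial_t\Phi+\tfrac12\nabla\!\cdot\!\nabla\Phi\le-g\ \text{ in }\Omega_t,\qquad\langle\nabla F,\nabla\Phi\rangle\ge0\ \text{ on }\partial\Omega_t.\tag{4.5}$$

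**Lemma 4.3 (Size and continuity).** On $\{(y,t):0\le t\le T,\ y\in\Omega_t\}$:

1. $\Phi(y,t)\le N_1:=C\kappa^2M^4\Lambda^3$ if $|y|\le1$ and $t\le b/4$.
2. $\Phi(y,t)\ge e^\Lambda$ if $|y|\ge2$, or if $b\le t\le3b$ and $q(y,t)<4\eta$.
3. $0\le\Phi\le e^{C\Lambda}$, and $|\Phi(y,t)-\Phi(y',t')|\le e^{C\Lambda}\big(|y-y'|+|t-t'|^{1/2}\big)$.

**Proof.** *Part 1.* In the setting of Lemma 4.2,
$$\mathbb E\frac1{q(Y_t,t)+\eta}\le1+\int_1^{1/\eta}\Big(\frac Cz+\xi\Big)dz\le C\Lambda.$$
By (4.4), the average of $\psi(\cdot,t_0)$ against any admissible starting density is at most $Cb\Lambda/\tau_0$. Since $\psi$ is continuous, this bound holds pointwise. The exponential term is at most $1$ when $|y|\le1$.

*Part 2.* If $|y|\ge2$, the exponential term is at least $e^{3\Lambda-1}$.

In the other case, apply Lemma 4.1(3) with $y'=(1-2(t'-t))y$, which lies in $\Omega_{t'}$ by (4.3). For each $t'\in[t,t+cs/n]$, it shows that $|Y_{t'}-y|\le\sqrt s$ with probability at least $1/2$. The function $q$ is nonincreasing in time. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
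$$q(x,t)\le q(y,t)^{1/2}e^{|x-y|^2/(2s)}.$$
So $q(Y_{t'},t')\le C\sqrt\eta$ on that event, and (4.4) yields
$$\psi(y,t)\ge\frac{cs}{n\tau_0\sqrt\eta}=\frac{c\Lambda^2e^{2\Lambda}}n\ge e^\Lambda.$$

*Part 3.* We have $|\nabla q|\le s^{-1/2}$, so $g$ and $|\nabla g|$ are at most $e^{C\Lambda}$ on all of $\mathbb R^n$. By (4.4) and Lemma 4.1(2), $\psi$ is bounded by $e^{C\Lambda}$ and is $e^{C\Lambda}$-Lipschitz in $y$. For $t\le t'$,
$$|\psi(y,t)-\mathbb E_{y,t}\psi(Y_{t'},t')|\le(t'-t)\sup g.$$
Lemma 4.1(3) now gives the joint bound. The exponential term satisfies the same bounds. ∎

**Lemma 4.4 (Merit-function drift).** Suppose that $F(y)=-t$, $0\le t\le3b$ and $\Phi(y,t)<e^\Lambda$. Let $d$ be standard Gaussian and $\tau^*=\min\{\alpha_F(y,d)^2,T-t\}$. Then
$$\mathbb E\big[\mathbf 1_{\{|d|\le M\}}\Phi(y+\sqrt{\tau^*}d,\,t+\tau^*)\big]\le\Phi(y,t)-\mathbf 1_{\{t\ge b\}}+e^{C\Lambda}\xi.$$

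**Proof.** *Step 1: A line search integrates the heat operator.* By (3.1), for $|d|\le M$,
$$y+\sqrt\tau d\in\Omega_{t+\tau}\iff\tau\le\alpha_F(y,d)^2.\tag{4.6}$$
Let $\omega(d)=\min\{1,(M-|d|)_+\}$ and $\omega_\tau(x)=\omega((x-y)/\sqrt\tau)$. Let $G_\tau$ be the density of $y+\sqrt\tau Z$.

The path $\tau\mapsto y+\sqrt\tau d$ has velocity $(x-y)/(2\tau)$ at the point $x$, and $G_\tau(x)(x-y)/(2\tau)=-\frac12\nabla G_\tau(x)$. Differentiating $\Phi$ along the path and using (4.6), we obtain
$$\mathbb E\big[\omega(d)\big(\Phi(y+\sqrt{\tau^*}d,t+\tau^*)-\Phi(y,t)\big)\big]=\int_0^{T-t}\!\!\int_{\Omega_{t+\tau}}\omega_\tau\Big(G_\tau\,\partial_t\Phi-\tfrac12\langle\nabla G_\tau,\nabla\Phi\rangle\Big)dx\,d\tau.$$
Here and below, $\Phi$ and $g$ in the integrand are evaluated at $(x,t+\tau)$. The integral converges absolutely because $\int|\nabla G_\tau|\le\sqrt{n/\tau}$.

Write $\omega_\tau\nabla G_\tau=\nabla(\omega_\tau G_\tau)-G_\tau\nabla\omega_\tau$ and integrate the first term by parts. By (4.5), the boundary term is nonpositive. Also $\int G_\tau|\nabla\omega_\tau|\le\xi/\sqrt\tau$. So the right-hand side is at most $-I+e^{C\Lambda}\xi$, where
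$$I=\int_0^{T-t}\!\!\int_{\Omega_{t+\tau}}\omega_\tau G_\tau\,g\,dx\,d\tau\ge0.$$
Replacing $\omega(d)$ by $\mathbf 1_{\{|d|\le M\}}$ costs at most $\xi\sup\Phi$. It remains to show that $I\ge1$ when $t\ge b$.

*Step 2: The source is collected.* Let $t\ge b$ and $0<\tau\le\tau_0$, and abbreviate $q_\tau=q_\tau(y,t)$. Lemma 4.3(2) gives $q_s\ge4\eta$. By (4.6), $q_{\tau'}\le q_\tau+\xi$ whenever $\tau'\ge\tau$. Hence $q_\tau\ge3\eta$ and $q_{\tau+s}\le2q_\tau$.

Gaussian hypercontractivity [17, Ch. 11] states that standard Gaussian vectors $Z,Z'$ with correlation $\varrho\in[0,1]$ satisfy
$$\mathbb P(Z\in E,\ Z'\in E')\le\big(\mathbb P(Z\in E)\,\mathbb P(Z'\in E')\big)^{1/(1+\varrho)}.$$
The vectors $W_\tau$ and $W_{\tau+s}$ have correlation $\varrho=\sqrt{\tau/(\tau+s)}\le1/\Lambda$. Therefore
$$\int_{\Omega_{t+\tau}}G_\tau\,q(\cdot,t+\tau)=\mathbb P\big(y+W_\tau\in\Omega_{t+\tau},\ y+W_{\tau+s}\in\Omega_{t+\tau+s}\big)\le2q_\tau^2\eta^{-2\varrho}\le2e^8q_\tau^2.$$
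By Cauchy–Schwarz,
$$\int_{\Omega_{t+\tau}}\frac{\omega_\tau G_\tau}{q(\cdot,t+\tau)+\eta}\ge\frac{(q_\tau-\xi)^2}{2e^8q_\tau^2+\eta q_\tau}\ge c.$$
Since $\chi(t+\tau)=1$, integration over $(0,\tau_0]$ gives $I\ge cC_2$. We take $C_2=1/c$. ∎

## 5 Complexity with Goldstein-Stationarity Stopping

Call $x$ *nearly stationary* if $\operatorname{dist}(0,\partial f(y))\le\varepsilon$ for some $y\in B_r(x)$. Such a point is $(r,\varepsilon)$-Goldstein stationary.

In normalized units, let
$$N=\lceil C_3n^3\Lambda^{10}\kappa^2(\Delta+\kappa)\rceil,$$
where $C_3$ is an absolute constant chosen below. For large $C_0$ we have $N\le e^\Lambda$.

Let $\mathcal F_k$ be the history before $d_k$ is drawn. Define the stopping time $K$ as the least $k$ such that $k=N$, or $X_k$ is nearly stationary, or $k\ge1$ and iteration $k-1$ is not regular.

**Lemma 5.1 (Iterations in one band of values).** Let $m$ be a stopping time and $b\in[e^{-15\Lambda},2w]$. Count the indices $k\in[m,K)$ such that none of the iterations $m,\dots,k-1$ is capped and
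$$b\le f(X_m)-f(X_k)<2b.$$
On $\{m<K\}$, this count has conditional expectation at most $N_1+1$ given $\mathcal F_m$.

**Proof.** *Step 1: Local model.* Condition on $\mathcal F_m$ and put $x=X_m$. Let $z$ minimize $f+|\cdot-x|$ over $B_1(x)$. An interior minimizer would satisfy $\operatorname{dist}(0,\partial f(z))\le1$, which $m<K$ excludes. So $|z-x|=1$ and $f(z)\le f(x)-1$.

Translate $z$ to the origin and set
$$F_0(y)=\max\{f(y)-f(x),\ |y|-\tfrac72\}.$$
Mollifying $F_0$ and subtracting a small constant gives a smooth $F$ with $F_0-\delta^2/2\le F\le F_0$. It is $\kappa$-Lipschitz and $\mu$-weakly convex, and it satisfies (4.1). Let $\Phi$ be its merit function and put $t_k=-F(X_k)$.

*Step 2: One noisy iteration.* Call $k\ge m$ *finished* if $k\ge K$, or one of the iterations $m,\dots,k-1$ is capped, or $f(x)-f(X_k)\ge2b$. Put $V_k=0$ for finished $k$, and $V_k=\Phi(X_k,t_k)$ otherwise. Let $k^*$ be the first index that is finished or has $V_k\ge e^\Lambda$. We have $0\le t_m\le\delta^2/2$, so $V_m\le N_1$.

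Let $m\le k<k^*$, so that $|X_k|<2$ by Lemma 4.3(2). Suppose that $k+1$ is not finished. Then iteration $k$ is regular and uncapped. Moreover $|X_{k+1}|\le2+\frac1{20}$, so
$$f(x)-f(X_{k+1})\le t_{k+1}\le3b.$$
In particular, $V_{k+1}$ is well defined.

By Lemma 3.1, the exact endpoint $X_k+\alpha_f(X_k,d_k)d_k$ is within $2\delta M$ of $X_{k+1}$. Thus $F_0=f-f(x)$ at this endpoint and at $X_k$, while $F_0\ge f-f(x)$ everywhere. It follows that $\alpha_{F_0}=\alpha_f$ at $(X_k,d_k)$. Applying (3.1) at the larger of $\alpha_F$ and $\alpha_{F_0}$ gives $|\alpha_F-\alpha_{F_0}|\le\delta$.

Hence $|\hat\alpha_k-\alpha_F|\le3\delta$ and $|t_{k+1}-t_k-\alpha_F^2|\le3\delta M\kappa$. In particular, $t_k+\alpha_F^2<T$. Lemma 4.3(3) gives
$$V_{k+1}\le\mathbf 1_{\{|d_k|\le M\}}\Phi(X_k+\sqrt{\tau^*}d_k,\,t_k+\tau^*)+e^{C\Lambda}\sqrt\delta .$$
This inequality is trivially true if $k+1$ is finished. Choose $C_1$, and then $C_0$, so that $e^{C\Lambda}(\sqrt\delta+\xi)\le1/N$. Lemma 4.4 yields
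$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\mathbf 1_{\{k\text{ is counted}\}}+1/N\qquad\text{on }\{m\le k<k^*\}.$$

*Step 3: Summation.* The expected count before $k^*$, plus $\mathbb EV_{k^*}$, is therefore at most $N_1+1$. If $k^*$ is finished, no index from $k^*$ onward is counted, because regular iterations do not increase $f$. Otherwise the remaining count is at most $N\le V_{k^*}$. ∎

**Theorem 5.2 (Fine extrapolation is polynomial).** Let Assumptions 3.1–3.3 hold. With probability at least $3/4$, the fine version produces a nearly stationary iterate, and hence an $(r,\varepsilon)$-Goldstein stationary one, within
$$N=\mathcal O\Big(n^3\Lambda^{10}\,\frac{\theta L^2(\Delta+Lr)}{\varepsilon^4}\Big)$$
iterations.

**Proof.** Work in normalized units. Define *anchors* by $k_0=0$ and
$$k_{j+1}=\min\{k>k_j:\ f(X_k)\le f(X_{k_j})-w/2\}.$$
Since $\mathbb Ef(X_0)-\inf f\le\Delta+\kappa$, the expected number of anchors before $K$ is at most $CM^2(\Delta+\kappa)$.

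By Lemma 3.1(1), every regular capped iteration ends at an anchor. Call an anchor *fresh* if it is $k_0$ or is reached by a capped iteration. Put $b_0=\alpha_0^2/8$. An index $k<K$ with $k_j\le k<k_{j+1}$ falls into one of three cases.

* **(A)** The anchor $k_j$ is not fresh. Then none of the iterations $k_{j-1},\dots,k-1$ is capped, and Lemma 3.1(3) gives $w/2\le f(X_{k_{j-1}})-f(X_k)<3w$.
* **(B)** The anchor is fresh and $b_0\le f(X_{k_j})-f(X_k)<w/2$.
* **(C)** The anchor is fresh and $f(X_{k_j})-f(X_k)<b_0$.

Apply Lemma 5.1 at each anchor, with all values $b=2w,w,w/2,\dots$ that are at least $b_0/2$. There are $\mathcal O(\Lambda)$ such values, and the resulting counts include every index in cases (A) and (B).

For case (C), note that the point at a fresh anchor is $X_0$ or one of the points $X_k+\bar\alpha d_k$. So $f$ is almost surely differentiable there, and its gradient has norm greater than $1$ if $k_j<K$. By Lemma 3.1(2), the iterate stays there until the first descent direction is drawn, which takes two iterations on average.

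With conditional probability $1-\pi(X_{k_j})$, that direction satisfies $\varphi(\alpha_0)\le0$. If the iteration is regular, then $\hat\alpha\ge\alpha_0/2$ and $f$ decreases by at least $b_0$. So this anchor contributes at most $2+N\pi(X_{k_j})$ indices to case (C) in conditional expectation. By Lemma 3.2, the expected sum of $N\pi(X_{k_j})$ over fresh anchors before $K$ is at most $4N^2e^{-3\Lambda}\le1$.

Altogether,
$$\mathbb EK\le CM^2(\Delta+\kappa)\,\Lambda N_1\le Cn^3\Lambda^{10}\kappa^2(\Delta+\kappa).$$
Choose $C_3$ so that $\mathbb P(K=N)\le1/8$. The probability that one of the first $N$ iterations is not regular is at most
$$N\xi+N(\bar\imath+2)e^{-3C_1\Lambda}\le1/8.$$
Outside these two events, $X_K$ is nearly stationary. Undoing the normalization and using $\varepsilon/\theta\le r$ gives the stated bound. ∎

**Corollary 5.3 (Tested points and raw samples).** Take the smallest $\theta$ allowed by Assumption 3.2, and use bisection in Step 3 of Algorithm 1. The conclusion of Theorem 5.2 then holds within
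$$\widetilde{\mathcal O}\Big(n^3L^2(\Delta+Lr)\Big(\frac1{r\varepsilon^3}+\frac{n\mu}{\varepsilon^4}\Big)\Big)$$
tested points, where $\widetilde{\mathcal O}$ hides powers of $\Lambda$.

Suppose that the oracle returns independent unbiased samples with variance at most $\varsigma^2$. Then, with either form of Step 3, it suffices to use a total number of samples polynomial in
$$n,\qquad\frac L\varepsilon,\qquad\frac\Delta{r\varepsilon},\qquad\frac{\mu r}\varepsilon,\qquad\frac\varsigma{r\varepsilon}.$$

**Proof.** Since $\Lambda$ grows logarithmically in $\theta$, the smallest admissible $\theta$ exists and equals $\max\{\varepsilon/r,\mu n\Lambda^2\}$. For this choice, $e^\Lambda$ is polynomial in the listed quantities. Bisection tests $\mathcal O(\Lambda)$ points per iteration, and the sequential search tests at most $\bar\imath+2$. By Chebyshev's inequality, an average of $1+\lceil25(\varsigma\theta/\varepsilon^2)^2e^{7C_1\Lambda}\rceil$ fresh samples satisfies Assumption 3.3. ∎

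## 6 A Matching Lower Bound for Coarse Extrapolation

We return to the general Algorithm 1, in the original units and with exact function values. Let $n\ge2$, and define
$$J=\min\Big\{\bar\imath+1,\ \frac1{1-\gamma}\Big\},\qquad m_p=\mathbb E|d_k|^{p/(p-1)}.$$
We call $J$ the *resolution* of the grid. Assume that $m_p<\infty$ and $(72nJ)^2\varepsilon\le1$. Set
$$a=2\varepsilon,\qquad\lambda=(12nJ)^{-2},\qquad h=6a/\lambda,$$
so that $3h=(72nJ)^2\varepsilon\le1$. The objective is the convex, $2$-Lipschitz ridge
$$f(x_1,y)=a|x_1|+|y|,\qquad(x_1,y)\in\mathbb R\times\mathbb R^{n-1}.\tag{6.1}$$

**Lemma 6.1 (Movement costs decrease).** Let $\ell$ be the length of one step and $U$ the resulting decrease in $f$. Conditionally on the past,
$$\mathbb E\ell\le\frac{\mathbb EU}{2a}+2(3h)^{n-1}m_p\,(4a/\theta)^{1/(p-1)}.$$

**Proof.** Condition also on $|d_k|$. Let $(x_1,y)$ be the iterate and $\ell_i=\delta_i|d_k|$ the trial lengths. By convexity, the passing levels form an initial segment, so level $i$ passes exactly when $\ell\ge\ell_i$.

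Call a trial *efficient* if it decreases $f$ by at least $4a\ell_i$. Put $\ell_*=(4a|d_k|^p/\theta)^{1/(p-1)}$. If $\ell_i\ge\ell_*$, every passing trial is efficient. If $\ell_i<\ell_*$, every efficient trial passes.

Let $v$ consist of the last $n-1$ coordinates of $d_k/|d_k|$. Its density on the unit ball is proportional to $(1-|v|^2)^{-1/2}$. For $\ell_i<\ell_*$, define the convex function $\phi_i(v)=(|y+\ell_iv|-|y|)/\ell_i$ and the sets
$$S_i=\{|v|\le1:\ \phi_i(v)\le a\},\qquad S_i'=\{|v|\le1:\ \phi_i(v)\le-5a\}.$$
The decrease per unit length differs from $-\phi_i(v)$ by at most $a$. So passing implies $v\in S_i$, while $v\in S_i'$ implies that the trial is efficient and passes.

*Case 1: $|y|<h\ell_i$.* Here $v\in S_i$ implies $|v|\le2h+a\le3h$. The density of $v$ increases with $|v|$, so $\mathbb P(|v|\le3h)\le(3h)^{n-1}$.

*Case 2: $|y|\ge h\ell_i$.* The point $v^*=-hy/|y|$ has $\phi_i(v^*)=-h$. By convexity,
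$$v^*+(1-\lambda)(S_i-v^*)\subset S_i'.$$
Let $j(v)$ be the gauge of $S_i$ about $v^*$. Since $|v^*|\le1/2$, we have $1-|v|^2\ge(1-j(v))/2$ on $S_i$. Integrating over the level sets of $j$ gives
$$\frac{\mathbb P(v\in S_i\setminus S_i')}{\mathbb P(v\in S_i')}\le\frac{(n-1)\int_{1-\lambda}^1\sqrt{2/(1-j)}\,dj}{(1-\lambda)^{n-1}}\le6n\sqrt\lambda=\frac1{2J}.$$

Distinguishing efficient and inefficient accepted steps, we have
$$\ell\le\frac U{4a}+\ell_*\mathbf 1_{\{|v|\le3h\}}+\sum_{i\text{ in Case 2}}\ell_i\mathbf 1_{\{v\in S_i\setminus S_i'\}}.$$
The sum has expectation at most $\frac1{2J}\sum_i\ell_i\,\mathbb P(\ell\ge\ell_i)$. This is at most $\frac12\mathbb E\ell$, because $\sum_i\ell_i\mathbf 1_{\{\ell_i\le\ell\}}\le J\ell$. Rearrange and average over $|d_k|$. ∎

**Theorem 6.2 (Coarse extrapolation is exponential).** Let $r\le1$, and let $X_0$ be any point within distance $1$ of $x_0=(5/\varepsilon+2,0)$. Run Algorithm 1 on (6.1), with any rule for the initial steps. If
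$$N\le\frac1{2\varepsilon m_p}\Big(\frac\theta{8\varepsilon}\Big)^{1/(p-1)}\big((72nJ)^2\varepsilon\big)^{1-n},$$
then, with probability at least $1/2$, none of $X_0,\dots,X_N$ is $(r,\varepsilon)$-Goldstein stationary.

**Proof.** Let $P$ be the total length of the first $N$ steps. It has finite mean, since each step has length at most $(2|d_k|^p/\theta)^{1/(p-1)}$. The total decrease in $f$ is at most $1+aP$. Summing Lemma 6.1 and using the bound on $N$ gives
$$\mathbb EP\le\frac{1+a\,\mathbb EP}{2a}+\frac2a,$$
so $\mathbb EP\le5/a$. A Goldstein stationary point must have $|x_1|\le r$, and reaching one requires $P\ge10/a$. Markov's inequality concludes the proof. ∎

**Remark 6.3 (Sharpness for DSE).** In this family, the Lipschitz constant and the initial gap are bounded independently of $\varepsilon$. Fix $n$, $p$ and $\theta$, and fix either $\gamma$ or $\bar\imath$. Then DSE needs $\Omega(\varepsilon^{1-n}\varepsilon^{-p/(p-1)})$ tested points in expectation, however many directions it polls per iteration. This matches (1.1) for $\varepsilon^{1/(p-1)}\le r\le1$.

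**Remark 6.4 (The grid causes the separation).** Theorem 6.2 allows Gaussian directions, a constant initial step and a small random perturbation of $x_0$. Take $p=2$, $\theta=1$ and $r=\varepsilon$ on (6.1). With $\gamma=1/2$, the method needs at least $cn^{-1}\varepsilon^{-2}(Cn^2\varepsilon)^{1-n}$ tested points. With the grid of Assumption 3.2, $\widetilde{\mathcal O}(n^3\varepsilon^{-4})$ tested points suffice.

## 7 Conclusions and Future Directions

The spherical-cap factor is a real cost of direct search at any fixed grid resolution. For weakly convex objectives it disappears on a polynomially fine grid, even when the function values are noisy.

We have not optimized the constants or the power of $n$, and the polynomials that bound the resolution and the sample size have large degree. The upper bound uses weak convexity and restarts each search from the same initial step. It remains open whether it survives the stepsize update of DSE, which favors long steps. The exact resolution at which the complexity becomes polynomial is also open. Theorem 6.2 shows that, for large $n$ and small $\varepsilon$, it must be at least about $\varepsilon^{-1/2}$.

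## Appendix A: Proofs of the Auxiliary Results

**Proof of Lemma 4.1.** Itô's formula for $|Y|^2$ and (4.2) give
$$A_T\le17+2\int\langle Y,dW\rangle.$$
The martingale on the right has quadratic variation at most $64T$. Hence $\mathbb P(A_T>18)\le e^{-1/(128T)}\le\xi$ and $\mathbb Ee^{\mu A_T}\le e^{17\mu+32\mu^2T}\le2$.

For $x\in\partial\Omega_t$ and $x'\in\Omega_t$, weak convexity gives $\langle\nabla F(x),x-x'\rangle\ge-\frac\mu2|x-x'|^2$. Therefore
$$d|Y-Y'|^2\le\mu|Y-Y'|^2(dA+dA'),$$
so $|Y_{t'}-Y'_{t'}|\le|y-y'|\,e^{\mu(A_T+A'_T)/2}$. For $y'\in\Omega_{t'}$, the same inequality and Itô's formula give
$$\mathbb E\big[e^{-\mu A_{t'}}|Y_{t'}-y'|^2\big]\le|y-y'|^2+n(t'-t).$$
Parts 2 and 3 follow from Cauchy–Schwarz. ∎

**Proof of Lemma 4.2.** *Step 1: A weighted law.* Let $u$ solve $\partial_tu=\frac12\nabla\!\cdot\!\nabla u$ with zero normal derivative, starting from the given density at time $t_0$. We claim that, for Borel sets $E\subset\Omega_t$,
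$$\int_Eu(y,t)\,dy=\mathbb E\big[e^{-2A_t}\mathbf 1_{\{Y_t\in E\}}\big].\tag{A.1}$$

Let $v$ solve the backward heat equation with $\langle\nabla F,\nabla v\rangle+2v=0$ on the boundary and a smooth interior datum at time $t$. The boundary moves inward with speed $1/|\nabla F|$, so Green's formula shows that $\int uv$ is constant in time. Itô's formula shows that $e^{-2A}v(Y,\cdot)$ is a martingale. This proves (A.1) for sets in the interior. The boundary carries no mass, since $Y_t$ has a density [1].

In particular, $u\ge0$ and $\int u\le1$. By Lemma 4.1(1),
$$\mathbb P(Y_t\in E)\le e^{36}\int_Eu(y,t)\,dy+\xi.\tag{A.2}$$

*Step 2: A gradient estimate.* Let $v>0$ solve the forward heat equation with zero normal derivative for times in $[t_1,t_2]\subset[0,T]$. Suppose that $\log v$ has oscillation at most $B\in[1,M^2]$. We show that
$$|\nabla\log v(\cdot,t_2)|^2\le\frac{11B}{t_2-t_1}.\tag{A.3}$$

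Scale $v$ so that $h=\log v\in[-B,0]$. Put
$$H=|\nabla h|^2,\qquad\zeta=2-\frac{|y|^2}{16}\in[1,2],\qquad\mathcal L=\partial_t-\tfrac12\nabla\!\cdot\!\nabla-\langle\nabla h,\nabla\,\cdot\,\rangle.$$
Direct calculation gives $\mathcal Lh=-H/2$ and $\mathcal LH=-\|\nabla^2h\|_F^2$. Also,
$$\mathcal L\zeta\le\frac n{16}+\frac{\sqrt H}2,\qquad|\langle\nabla\zeta,\nabla H\rangle|\le\|\nabla^2h\|_F^2+\frac H4.$$
So $R=(t-t_1)\zeta H+10h$ satisfies
$$\mathcal LR\le H\Big[-3+(t-t_1)\Big(\frac14+\frac n{16}+\frac{\sqrt H}2\Big)\Big].$$

At time $t_1$ we have $R\le0$. Suppose that $R$ first reaches $1$ at $(y,t)$. There $H>0$ and $(t-t_1)H\le11B$. Since $nT\le1$ and $BT\le1$, we get $\mathcal LR<0$, which is impossible at an interior point.

At a boundary point, differentiate $\langle\nabla F,\nabla h\rangle=0$ along the tangent vector $\nabla h$. This gives
$$\langle\nabla F,\nabla H\rangle=-2\nabla^2F(\nabla h,\nabla h)\le2\mu H.$$
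Together with (4.2), it yields $\langle\nabla F,\nabla R\rangle\le(t-t_1)H(4\mu-\frac1{16})<0$. This is impossible at a boundary maximum. Thus $R<1$ throughout, which proves (A.3).

*Step 3: An upper bound for $u$.* Let $(t-t_0)^{n/2}u(y,t)$ attain its maximum at $(y^*,t_0+\tau)$, and write $u^*$ for the value of $u$ there. For times in $[t_0+\tau/2,t_0+\tau]$ we have $u\le2^{n/2}u^*$. Apply (A.3) to $u+u^*$ with $B=n$. At time $t_0+\tau$ it gives
$$|\nabla\log(u+u^*)|\le\sqrt{22n/\tau}.$$

Take $\sigma=\sqrt{\tau/n}/100$. By (4.3), each point of the ball $B_{\sigma/(4\kappa)}((1-\sigma)y^*)$ is joined to $y^*$ by a segment in the domain of length at most $5\sigma$. Hence $u\ge u^*/2$ on this ball. The ball contains a cube of side $\sqrt\tau/(200n\kappa)$, and $\int u\le1$. Therefore, everywhere,
$$u(y,t)\le2(200n\kappa)^n(t-t_0)^{-n/2}.$$

Now fix $t\in[b/2,T]$ and let $v=u+8^{-n}$, so that $\int_{\Omega_t}v\le2$. For times in $[t-b/8,t]$, the oscillation of $\log v$ is at most $Cn\Lambda\le M^2$. By (A.3),
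$$|\nabla\log v(\cdot,t)|\le10M/\sqrt b.\tag{A.4}$$

*Step 4: Averaging.* We suppress $t$ from $v$ and $q$. Put $\sigma=4\kappa M\sqrt s=\sqrt b/(50M)$, and let $\Gamma$ be the density of $\sqrt{s/2}\,Z$. Suppose that $x\in\Omega_t$ and $|y-x|\le M\sqrt s$. Then two comparisons hold.

* By (4.3), the segment from $x$ to $(1-\sigma)y$ lies in $\Omega_t$ and has length at most $5\sigma$. So (A.4) gives $v(x)\le e\,v((1-\sigma)y)$.
* The point $x'=(1-2s)x$ lies in $\Omega_{t+s}$, and $|x-x'|\le8s$. Since $16M\sqrt s+64s\le1$, we have $\Gamma(y-x)\le e\,\Gamma(y-x')$.

Extend $v$ by zero outside $\Omega_t$, and put $\bar q(y)=\int_{\Omega_{t+s}}\Gamma(y-x')\,dx'$. The two comparisons and $(1-2s)^{-n}\le2$ give
$$\int_{|x-y|\le M\sqrt s}v(x)\Gamma(y-x)\,dx\le C\,v((1-\sigma)y)\,\bar q(y).\tag{A.5}$$

We have $q(x)=\mathbb E\,\bar q(x+\sqrt{s/2}\,Z)$. If $q(x)\le\lambda$, Markov's inequality shows that, with probability at least $1/2-\xi\ge1/4$, both $\bar q(x+\sqrt{s/2}\,Z)\le2\lambda$ and $|Z|\le M$ hold. Integrating (A.5) over $\{\bar q\le2\lambda\}$ therefore gives
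$$\frac14\int_{\{q\le\lambda\}}v\le C\lambda(1-\sigma)^{-n}\int v\le C\lambda.$$
Since $u\le v$, the lemma follows from (A.2). ∎
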